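# Quantum advantage beyond $4^n$ in predicting physical dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large can the advantage of quantum-enhanced over conventional experiments be? For an unknown $n$-qubit state, Huang et al. found a task that takes a constant number of quantum-enhanced experiments but order $2^n$ conventional ones. For an unknown $n$-qubit process, Caro separated $O(n)$ uses from order $4^n$, the dimension of the Choi state. We show that this dimension is not the limit. The task is to predict, to a small constant accuracy, one fixed observable after the process has acted six times on a fixed state. A constant number of uses suffices if the output can be fed back into the process. Conventional experiments, which use the process once each, must be repeated $\Omega(2^{5n/2}/n^4)$ times. This holds for adaptive experiments with arbitrary ancillas, even if the process is entanglement breaking. For $2\le k\le 6$, we show that predicting $k$ steps of an entanglement-breaking process to small constant accuracy takes $2^{3n(1-1/k)}$ conventional experiments, up to a factor $O(n^4)$. A separation as large as the six-step one is impossible for states, for strategies based on copies of the Choi state, and for polynomial-time processes.

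## I. Introduction

One purpose of experiments on a physical process is to predict what happens when the process is left to run. A laboratory with only classical memory does this by preparing an input, applying the process once, measuring, and repeating. A laboratory with quantum memory can also keep the output and apply the process to it again. Following Huang et al. [1], we call these *conventional* and *quantum-enhanced* experiments.

Quantum-enhanced experiments can be exponentially more efficient [1–3]. Theorem 1 of Ref. [1] gives a task about an $n$-qubit state whose cost falls from order $2^n$ to a constant. The lower bound for processes in that paper is also $2^n$, because it comes from a process that discards its input and prepares a hard state. Caro [4] later showed that learning the Pauli transfer matrix takes $O(n)$ quantum-enhanced uses and $\Omega(4^n)$ conventional experiments. To our knowledge, this is the largest conventional cost previously proved for a task with polynomial quantum-enhanced cost. Even for full process tomography, the ratio of the two costs is $4^n$ [5].

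It would be natural for $4^n$ to be the limit. A process is determined by its Choi state, which has dimension $4^n$, and a measurement on constantly many copies of a state can save at most a factor of order its dimension.

In this article, we construct a task that exceeds this value by an exponential factor. The task is to predict a few steps of the dynamics. The input state and the observable are known in advance, and the quantum-enhanced strategy needs no ancillas and no gates between uses.

## II. Provable quantum advantage

We state three results here and prove them in the Supplementary information. We use the conventional model of Ref. [1], Appendix C.1. Each experiment applies the unknown process **once** to part of an arbitrary entangled state and then makes an arbitrary measurement. The state and the measurement may depend on all earlier outcomes. Classical computation is free.

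Given a state $\rho_0$ and an observable $O$ with $\|O\|\le1$, the *$k$-step prediction task* is to estimate $\operatorname{tr}[O\,\mathcal E^k(\rho_0)]$ for an unknown $n$-qubit process $\mathcal E$.

**Theorem 1 (Predicting six steps).** *At a sufficiently small constant accuracy, six-step prediction requires $\Omega(2^{5n/2}/n^4)$ conventional experiments, while a constant number of uses suffices in the quantum-enhanced scenario. The lower bound holds with $\rho_0$ a computational basis state, $O$ a single-qubit Pauli operator, and $\mathcal E$ entanglement breaking.*

An entanglement-breaking process measures its input and prepares a state that depends on the outcome. The advantage is therefore present even though only classical information passes through the process. For this class, the exponent is optimal, as are the exponents for fewer steps.

**Theorem 2 (The cost of $k$ steps).** *Let $2\le k\le6$, and fix a sufficiently small constant accuracy. For entanglement-breaking processes, $k$-step prediction requires $\Omega(2^{3n(1-1/k)}/n^4)$ conventional experiments, and $O(2^{3n(1-1/k)})$ suffice.*

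| Steps $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Conventional cost, up to $O(n^4)$ | $2^{3n/2}$ | $2^{2n}$ | $2^{9n/4}$ | $2^{12n/5}$ | $2^{5n/2}$ |

The upper bound needs no ancillas and holds for every fixed $k\ge2$. For arbitrary processes, the same algorithm has exponent $3-\min\{3/k,\,2/(k-1)\}$. At fixed $k$ and accuracy, both bounds improve on the $\widetilde O(2^{3n})$ bound that follows from Harada et al. [6].

Our last result places Theorem 1 among the possible separations. It is a short application of classical shadows [7].

**Theorem 3 (Limits on the advantage).** *Suppose a quantum-enhanced strategy with $N$ uses answers a yes/no question with bounded error. The question may be revealed after all measurements are complete. Then the following numbers of conventional experiments suffice:*

1. *$O(N^2\,2^n)$, if the unknown object is an $n$-qubit state;*
2. *$O(N^2\,4^n)$, if it is an $n$-qubit process used only to prepare its Choi state;*
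3. *$4^n\,\mathrm{poly}(n,N)$, if it is a process whose circuit size has a known polynomial bound;*
4. *$O(N^2\,16^n)$, if it is an arbitrary $n$-qubit process.*

Thus the separation for states in Ref. [1] is the largest possible. For polynomial-time processes, the class studied there, the largest base is $4$, and Caro's example attains it. Any larger separation must use both complex processes and access beyond the Choi state, as Theorem 1 does.

## III. Origin of the quantum advantage

The hard process is a relay. At step $j$, it measures a hidden random observable $P_{j-1}$ and encodes the result in a state biased along another hidden random observable $P_j$. The first and last observables are known up to a sign. Running the relay reveals this sign without revealing the intermediate observables.

A conventional learner must instead match the output of each step to the input of the next. The following picture is only a guide to the proof. In dimension $d$, learning one hidden observable takes about $d^3$ experiments. With $T\ll d^3$ experiments, each of the $k-1$ hidden observables reduces the squared signal by a factor $T/d^3$. The sign becomes visible when $T(T/d^3)^{k-1}\approx1$, that is, when $T\approx d^{3-3/k}$.

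The difficulty is that the learner may probe the steps in any order and pass information in both directions. We rotate the sign continuously and expand the derivative of the outcome distribution as a sum over walks along the relay. The direct walk gives the exponent $3-3/k$. Each backward step changes our bound by a factor $T/d^{5/2}$, up to logarithms, for every adaptive strategy. The sum is therefore small below both thresholds.

## IV. Outlook

Among yes/no tasks that quantum-enhanced experiments solve with constantly many uses, the largest conventional cost has exponent exactly $1$ for states. For processes, we have shown that the exponent lies between $5/2$ and $4$. Its value remains open, as does the cost of $k$-step prediction for $k\ge7$.

Our argument stops at $5/2$ for a concrete reason. On a typical pure input, an intermediate step of the relay produces a state at distance about $d^{-1/2}$ from the maximally mixed state. Single-copy measurements detect this with $O(d^{5/2})$ copies [8]. Beyond that point, a learner can study each step in isolation.

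The result is asymptotic. We have not optimized the accuracy, which is $2^{-37}$ for six steps, and the construction is not a proposal for a laboratory demonstration.

## References

[1] H.-Y. Huang et al., *Quantum advantage in learning from experiments*, Science **376**, 1182 (2022); arXiv:2112.00778.

[2] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021; arXiv:2111.05881.

[3] D. Aharonov, J. Cotler, and X.-L. Qi, *Quantum algorithmic measurement*, Nat. Commun. **13**, 887 (2022).

[4] M. C. Caro, *Learning quantum processes and Hamiltonians via the Pauli transfer matrix*, arXiv:2212.04471.

[5] C. Bravo-Prieto, W. Gong, and A. A. Mele, *Quantum memory advantage for quantum process tomography*, arXiv:2607.13476.

[6] H. Harada, K. Wada, N. Yamamoto, and S. Endo, *Learning enables exponential-to-polynomial sampling overhead scaling in quantum divide-and-conquer for tree-structured circuits*, arXiv:2512.19623.

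[7] H.-Y. Huang, R. Kueng, and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. **16**, 1050 (2020).

[8] S. Bubeck, S. Chen, and J. Li, *Entanglement is necessary for optimal quantum property testing*, FOCS 2020.

[9] J. A. Tropp, *Freedman's inequality for matrix martingales*, Electron. Commun. Probab. **16**, 262 (2011).

[10] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach* (AMS, 2017), Chapter 6.

[11] A. Lowe et al., *Fast quantum circuit cutting with randomized measurements*, arXiv:2207.14734.

[12] A. W. Harrow and A. Lowe, *Optimal quantum circuit cuts with application to clustered Hamiltonian simulation*, arXiv:2403.01018.

[13] Z. Liu, *Optimal single-copy estimation of quantum state moments: the power of adaptivity*, arXiv:2609.37781.

[14] D. Brydges, J. Fröhlich, and T. Spencer, *The random walk representation of classical spin systems and correlation inequalities*, Commun. Math. Phys. **83**, 123 (1982).

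[15] G. Chiribella, G. M. D'Ariano, and P. Perinotti, *Theoretical framework for quantum networks*, Phys. Rev. A **80**, 022339 (2009).

---

# Supplementary information

**A.** Mathematical framework
**B.** Predicting several steps of a quantum process
**C.** Bounding sums over walks
**D.** Limits on the quantum advantage

## Appendix A: Mathematical framework

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Let $\mathbb H$ be the real space of Hermitian $d\times d$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. Let $\Pi$ be the orthogonal projection onto its traceless subspace $\mathbb H_0$. Sums $\sum_A$ run over an orthonormal basis of $\mathbb H$ containing $I/\sqrt d$. In particular, $\sum_AA^2=dI$. Linear maps on $\mathbb H$ are extended complex-linearly when needed.

### A.1 Tree representation

As in Refs. [1, 2], a conventional algorithm with $T$ experiments is a tree of depth $T$. Each node specifies an input state and a POVM, and each leaf records all outcomes. For lower bounds we may take inputs to be pure and POVMs to have rank one. We may also fix any internal randomness by averaging. We write sums over outcomes, which become integrals for continuous POVMs.

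**Lemma 1 (One experiment).** *An input state and a rank-one POVM determine a distribution $q(y)$, matrices $K_y$ with $\|K_y\|_2=1$, and a density matrix $\tau$ with the following properties. For every complex matrix $A$,*

$$\mathbb E_{y\sim q}\,K_yAK_y^\dagger=\operatorname{tr}(\tau A)\,I/d. \tag{1}$$

*If the process is $X\mapsto\sum_i\operatorname{tr}(A_iX)B_i$, then outcome $y$ has probability*

$$d\,q(y)\sum_i\operatorname{tr}(B_iK_yA_iK_y^\dagger).$$

*Proof.* Write the input as $\sum\Psi_{ia}|i\rangle|a\rangle$ and the POVM vectors as $\sum(V_y)_{ia}|i\rangle|a\rangle$, where $a$ labels the ancilla. Expanding in these bases gives the outcome probability $\sum_i\operatorname{tr}(B_iV_y\Psi^\dagger A_i\Psi V_y^\dagger)$. Completeness of the POVM says that $\sum_yV_yCV_y^\dagger=\operatorname{tr}(C)I$ for all $C$.

Outcomes with $V_y\Psi^\dagger=0$ never occur. For the others, set $q(y)=\|V_y\Psi^\dagger\|_2^2/d$ and $K_y=V_y\Psi^\dagger/\|V_y\Psi^\dagger\|_2$. Take $\tau=\Psi\Psi^\dagger$. ∎

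### A.2 Probabilistic tools

We use three known results.

**Matrix Freedman inequality** ([9], Corollary 1.3). Let $M_t$ be a $d_1\times d_2$ matrix martingale starting at zero, with differences $\|X_t\|\le R$. Suppose that $\|\sum_t\mathbb E_{t-1}X_t^\dagger X_t\|$ and $\|\sum_t\mathbb E_{t-1}X_tX_t^\dagger\|$ are always at most $\sigma^2$. Then

$$\Pr\big[\max_t\|M_t\|\ge h\big]\le(d_1+d_2)\exp\Big(-\frac{h^2/2}{\sigma^2+Rh/3}\Big).$$

**Gaussian matrices** [10]. A centered Gaussian vector $P\in\mathbb H_0$ with covariance $1/d$ times the identity satisfies $\Pr[\|P\|\ge3]\le e^{-\Omega(d)}$.

**Classical shadows** [7]. Measure a multi-qubit state $\omega$ of dimension $D$ in a random Clifford basis, obtaining $|u\rangle$. Put $\hat s=(D+1)|u\rangle\langle u|-I$. For every Hermitian $B$,

$$\mathbb E\,\hat s=\omega,\qquad \operatorname{Var}\langle B,\hat s\rangle\le3\|B\|_2^2,\qquad\text{and hence}\quad \mathbb E\langle B,\hat s\rangle^2\le4\|B\|_2^2. \tag{2}$$

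### A.3 Related works

The closest earlier separation is Caro's [4]. It also allows adaptivity and ancillas, and it also uses entanglement-breaking processes. Their Choi states are Pauli perturbations of the maximally mixed state, so they have linear-size circuits. Bravo-Prieto, Gong and Mele [5] show that conventional process tomography costs $\Theta(64^n)$ at constant accuracy, compared with $\Theta(16^n)$ using quantum memory.

Our task can also be viewed as cutting the wires in a chain of black boxes. Refs. [11, 12] prove lower bounds for restricted procedures that make one cut, reaching $\Omega(2^n)$. Harada et al. [6] give an $\widetilde O(k^3\,8^n/\epsilon^2)$ algorithm that learns Heisenberg-evolved observables. The backward pass in Appendix B.4 uses their type of estimator, with too few samples for any intermediate estimate to be accurate.

Our lower bound uses four devices found in Liu's work on moments of states [13]: interpolation between ensembles, a Gaussian prior with a cutoff, martingale differences normalized by the likelihood, and random coloring of the rounds. Expanding correlations in walks by integration by parts is an idea from spin systems [14]. The new ingredients are the two-component relay, the cancellation of walks that return to its start, and the estimate in Appendix C. That estimate treats the input and output of a process differently, which is what takes the bound past $4^n$.

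## Appendix B: Predicting several steps of a quantum process

### B.1 Rigorous statements

**Task 1 ($k$-step prediction).** We are given classical descriptions of an $n$-qubit state $\rho_0$ and an observable $O$ with $\|O\|\le1$, and access to an unknown $n$-qubit process $\mathcal E$. We must estimate $\operatorname{tr}[O\,\mathcal E^k(\rho_0)]$ to error $\epsilon$ with probability at least $2/3$.

The following statement contains Theorems 1 and 2.

**Theorem 4.** *Fix $k\ge2$ and $0<\epsilon<1$. Implied constants may depend on both.*

- ***Quantum-enhanced upper bound.*** *$k\lceil3/\epsilon^2\rceil$ uses suffice for Task 1.*
- ***Conventional lower bound.*** *If $\epsilon\le2^{-6k-1}$, then $\Omega(2^{e_kn}/n^4)$ experiments are necessary, where $e_k=\min\{3-3/k,\ 5/2\}$. This holds for entanglement-breaking $\mathcal E$, a fixed computational basis state $\rho_0$, and a fixed single-qubit Pauli observable $O$.*
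- ***Conventional upper bound.*** *Without ancillas, $O(2^{(3-3/k)n})$ experiments suffice for entanglement-breaking $\mathcal E$, and $O(2^{(3-\min\{3/k,\,2/(k-1)\})n})$ suffice for arbitrary $\mathcal E$.*

### B.2 A constant upper bound for quantum-enhanced experiments

Prepare $\rho_0$, apply $\mathcal E$ a total of $k$ times, and measure $O$. The outcome has the required mean and variance at most one. By Chebyshev's inequality, it suffices to average $\lceil3/\epsilon^2\rceil$ runs.

### B.3 An exponential lower bound for conventional experiments

#### B.3.a Reduction to a many-versus-many distinguishing task

Reserve $\lceil\log_2k\rceil$ qubits for a clock, and let $d=\Theta(2^n)$ be the dimension of the remaining qubits. Let $Z$ be Pauli $Z$ on the first of these, and put $c=1/64$. Throughout, $n$ is sufficiently large.

The hidden parameter is $\theta=(P_j^\sigma)$, where $1\le j\le k-1$, $\sigma\in\{1,2\}$ and $P_j^\sigma\in\mathbb H_0$. Let $\gamma$ be the law under which these matrices are independent centered Gaussians with covariance $1/d$ times the identity. Define

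$$M(\theta)=\max_{j,\sigma}\|P_j^\sigma\|,\qquad \chi=\min\{1,\max\{0,4-M\}\},\qquad d\mu=\frac{\chi\,d\gamma}{\mathbb E_\gamma\chi}.$$

We draw $\theta$ from $\mu$. The function $\chi$ is $1$-Lipschitz in the Euclidean norm of $\theta$. Since $\gamma(M\ge3)\le e^{-\Omega(d)}$, the laws $\mu$ and $\gamma$ are within $e^{-\Omega(d)}$ in total variation.

For an angle $\varphi\in[0,\pi]$, set the two ends of the relay to

$$(P_0^1,P_0^2)=(\cos\varphi\;Z,\ \sin\varphi\;Z),\qquad (P_k^1,P_k^2)=(Z,0).$$

**Definition 1 (Separation instance).** For $1\le j\le k$, *layer* $j$ is the map

$$\Phi_j(X)=\frac1d\Big[\operatorname{tr}(X)\,I+c\sum_{\sigma=1}^2\operatorname{tr}(P_{j-1}^\sigma X)\,P_j^\sigma\Big].$$

Label the clock's basis states $1,2,\dots$. The process $\mathcal E$ measures the clock, applies $\Phi_{\min\{j,k\}}$ on outcome $j$, and advances the clock cyclically. The state $\rho_0$ has clock value $1$ and all other qubits in $|0\rangle$. The observable is $O=Z$.

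To implement $\Phi_j$, choose $\sigma$ uniformly, measure the POVM $\{(I\pm P_{j-1}^\sigma/4)/2\}$, and prepare $(I\pm P_j^\sigma/8)/d$ with the observed sign. These operations are valid whenever $M\le4$. Hence $\mathcal E$ is an entanglement-breaking process.

Let $G_j$ be the $2\times2$ matrix with entries $\langle P_j^\sigma,P_j^{\sigma'}\rangle/d$. Composing the layers gives

$$\operatorname{tr}[O\,\mathcal E^k(\rho_0)]=c^k\,(1,0)\,G_{k-1}\cdots G_1\,(\cos\varphi,\sin\varphi)^{\mathsf T}.$$

Under $\gamma$, the entries of $G_j$ have mean $(1-d^{-2})\delta_{\sigma\sigma'}$ and variance $O(d^{-2})$. The target value therefore converges in probability to $c^k\cos\varphi$. Since $\epsilon\le c^k/2$, a solution of Task 1 distinguishes $\varphi=0$ from $\varphi=\pi$ with probability at least $2/3-o(1)$.

#### B.3.b Total variation distance

The learner can measure and advance the clock itself. We may therefore assume that each experiment probes one layer of its choice.

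Fix a tree of depth $T$ and a leaf $z$. The leaf determines the layer $j_t$ probed in round $t$ and the matrix $K_t$ of Lemma 1. Define $S_t:\mathbb H_0\to\mathbb H_0$ and $\ell_t$ by

$$S_tA=\Pi(K_tAK_t^\dagger),\qquad \ell_t=c\sum_\sigma\langle P_{j_t}^\sigma,S_tP_{j_t-1}^\sigma\rangle.$$

Each $S_t$ is a contraction for $\|\cdot\|_2$. When $M\le4$, we have $|\ell_t|\le32c=1/2$, and outcome $y$ in round $t$ has probability $q(y)(1+\ell_t)$. Writing $q(z)$ for the product of the factors $q(y)$, the leaf distribution is

$$p_\varphi(z)=q(z)\,\mathbb E_\mu\prod_{t=1}^T(1+\ell_t).$$

We will use

$$\mathrm{TV}(p_0,p_\pi)\le\frac12\int_0^\pi\sum_z|\partial_\varphi p_\varphi(z)|\,d\varphi. \tag{3}$$

Fix $\varphi$, and introduce the rotated variables

$$P_j'=\cos\varphi\,P_j^1+\sin\varphi\,P_j^2,\qquad Q_j=-\sin\varphi\,P_j^1+\cos\varphi\,P_j^2.$$

For $0<j<k$, this rotation preserves $\gamma$. At the ends, $Q_0=0$ and $Q_k=-\sin\varphi\,Z$. Moreover,

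$$\ell_t=c\langle P'_{j_t},S_tP'_{j_t-1}\rangle+c\langle Q_{j_t},S_tQ_{j_t-1}\rangle. \tag{4}$$

At fixed $\theta$, the derivative $\partial_\varphi\ell_t$ equals $c\langle Q_1,S_tZ\rangle$ if $j_t=1$, and it vanishes otherwise.

A *walk* of length $r\ge1$ is a sequence $w=(w_0,\dots,w_r)$ with $w_0=0$, $w_1=1$, steps $\pm1$, and $0<w_i<k$ for $0<i<r$. Step $i$ *uses* layer $\max\{w_{i-1},w_i\}$. For a map $S$ on $\mathbb H_0$, write $S^{(i)}=S$ if step $i$ goes up. If it goes down, let $S^{(i)}$ be the adjoint of $S$.

A tuple $\mathbf t=(t_1,\dots,t_r)$ *follows* $w$ if its entries are distinct and round $t_i$ probes the layer used by step $i$. The entries need not be increasing. Define

$$v_{w,\mathbf t}=d\,(c/d)^r\,S_{t_r}^{(r)}\cdots S_{t_1}^{(1)}Z,\qquad
\mathcal I_w(z)=\sum_{\mathbf t\text{ follows }w}\mathbb E_\mu\Big[\langle Q_{w_r},v_{w,\mathbf t}\rangle\prod_{s\notin\mathbf t}(1+\ell_s)\Big].$$

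Then $\partial_\varphi p_\varphi(z)=q(z)\,\mathcal I_{(0,1)}(z)$.

Suppose that $j=w_r$ satisfies $0<j<k$. The vector $v=v_{w,\mathbf t}$ is determined by the leaf and does not depend on $\theta$. Gaussian integration by parts gives

$$\mathbb E_\gamma[\langle Q_j,v\rangle f]=d^{-1}\,\mathbb E_\gamma[\partial_vf],$$

where $\partial_v$ differentiates with respect to $Q_j$ in direction $v$. Apply this to the compactly supported Lipschitz function $f=\chi\prod_{s\notin\mathbf t}(1+\ell_s)$. By (4),

$$\partial_v\ell_s=\begin{cases}c\langle Q_{j+1},S_sv\rangle,&j_s=j+1,\\ c\langle v,S_sQ_{j-1}\rangle,&j_s=j,\\ 0,&\text{otherwise.}\end{cases}$$

Differentiating a factor $1+\ell_s$ thus appends $s$ to $\mathbf t$ and extends the walk by one step. If $w+$ and $w-$ denote the two extensions, we obtain the exact identity

$$\mathcal I_w=\mathcal I_{w+}+\mathcal I_{w-}+\Delta_w,\qquad
\Delta_w=\sum_{\mathbf t\text{ follows }w}\frac{\mathbb E_\gamma\big[(\partial_{v_{w,\mathbf t}}\chi)\prod_{s\notin\mathbf t}(1+\ell_s)\big]}{d\;\mathbb E_\gamma\chi}.$$

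A walk that returns to $0$ contributes nothing, because $Q_0=0$. This is the reason for giving the relay two components. Iterating up to length $m=\log_2d$ yields

$$\mathcal I_{(0,1)}=\sum_{\substack{r\le m\\ w_r=k}}\mathcal I_w+\sum_{\substack{r=m\\ 0<w_r<k}}\mathcal I_w+\sum_{\substack{r<m\\ 0<w_r<k}}\Delta_w. \tag{5}$$

#### B.3.c Upper bound for total variation distance

Call $i\in\{1,\dots,r\}$ a *peak* of $w$ if step $i$ goes up and either $i=r$ or step $i+1$ goes down. Let $\operatorname{pk}(w)$ be the number of peaks. The following estimate is proved in Appendix C.

**Lemma 2 (Sum along a walk).** *Fix $\varphi$, a parameter $\theta$ with $M(\theta)\le4$, and a tree of depth $T\ge d$. Put $W_t=S_t/(d(1+\ell_t))$. For every walk $w$ of length $r$ and every $B\in\mathbb H_0$ with $\|B\|\le1$,*

$$\mathbb E\,\Big|\sum_{\mathbf t\text{ follows }w}\big\langle B,W_{t_r}^{(r)}\cdots W_{t_1}^{(1)}Z\big\rangle\Big|\le\Big(\kappa_r\sqrt{T/d^3}\Big)^r d^{\operatorname{pk}(w)/2},$$

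*where $\kappa_r=4r\big(r+\ln(2r^2d^4)\big)$. The expectation is over the leaf, given $\theta$ and $\varphi$.*

Choose $T=\lfloor d^{e_k}/\kappa_m^2\rfloor$. Since $\kappa_m=O(n^2)$, we have $d\le T\le d^3$. The quantity $\eta=\kappa_m\sqrt{T/d^3}$ satisfies

$$\eta^k\le d^{-3/2},\qquad \eta^2\le d^{-1/2}. \tag{6}$$

In the definition of $\mathcal I_w$, multiply and divide by $\prod_{s\in\mathbf t}(1+\ell_s)$. On the support of $\mu$ we have $\|Q_j\|\le4\sqrt2<6$. Applying Lemma 2 for each $\theta$, with $B=Q_{w_r}/6$, gives

$$\sum_zq(z)\,|\mathcal I_w(z)|\le6d\,(c\eta)^r\,d^{\operatorname{pk}(w)/2}\qquad(r\le m).$$

There are at most $2^r$ walks of length $r$, and $2c=1/32$. We now bound the contributions of the three sums in (5) to $\sum_z|\partial_\varphi p_\varphi(z)|$.

*Walks that reach $k$.* Such a walk with $\nu$ downward steps has length $r=k+2\nu$ and at most $\nu+1$ peaks. By (6), these walks contribute at most

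$$\sum_{\nu\ge0}6\cdot32^{-(k+2\nu)}\,\big(d^{3/2}\eta^k\big)\big(d^{1/2}\eta^2\big)^\nu\le6\sum_{r\ge2}32^{-r}<0.01.$$

*Unfinished walks.* Peaks are not adjacent, so a walk of length $m$ has at most $(m+1)/2$ of them. The contribution is at most

$$6d\cdot32^{-m}\,d^{-m/4}\,d^{(m+1)/4}=6d^{-15/4}.$$

*Cutoff terms.* Almost everywhere,

$$|\partial_{v_{w,\mathbf t}}\chi|\le\|v_{w,\mathbf t}\|_2\,\mathbf 1[3\le M\le4]\le d^{3/2}(c/d)^r\,\mathbf 1[3\le M\le4].$$

For $M\le4$, we have $\prod_{s\notin\mathbf t}(1+\ell_s)\le2^r\prod_s(1+\ell_s)$ and $\sum_zq(z)\prod_s(1+\ell_s)=1$. Each leaf has at most $(2T)^r$ pairs $(w,\mathbf t)$ of length $r$. The contribution is therefore at most

$$\sum_{r<m}\sqrt d\,\Big(\frac{4cT}{d}\Big)^r\,\frac{\gamma(M\ge3)}{\mathbb E_\gamma\chi}\le m\,d^{2m+1}e^{-\Omega(d)}=o(1).$$

#### B.3.d Lower bound for the number of experiments

These bounds are uniform in $\varphi$ and in the tree. For large $n$ they give $\sum_z|\partial_\varphi p_\varphi(z)|\le0.02$, so (3) gives $\mathrm{TV}(p_0,p_\pi)<0.04$.

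No algorithm with $T$ or fewer experiments can therefore distinguish the two equally likely hypotheses with probability above $0.52$. A solution of Task 1 would succeed with probability at least $2/3-o(1)$. It must use more than

$$T=\lfloor d^{e_k}/\kappa_m^2\rfloor=\Omega(2^{e_kn}/n^4)$$

experiments. ∎

### B.4 An upper bound for conventional experiments

Let $D=2^n$, $i=\lfloor k/3\rfloor$ and $j=k-1-i$. Then $i\le k/3$ and $j\le2k/3$. We propagate the state forward $j$ steps, propagate the observable backward $i$ steps, and join the two estimates. Each step uses $T\le D^3$ fresh experiments. Put $\Lambda=9D^3/T$.

**Forward pass.** Start with $X_0=\rho_0$. Given $X_{l-1}=\sum_a\lambda_a|u_a\rangle\langle u_a|$, sample $a$ with probability $|\lambda_a|/\|X_{l-1}\|_1$. Apply $\mathcal E$ to $|u_a\rangle$, take a shadow $\hat s$, and record $\|X_{l-1}\|_1\operatorname{sgn}(\lambda_a)\hat s$. If $X_{l-1}=0$, record zero. Let $X_l$ be the average of $T$ records.

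Then $X_l=\mathcal E(X_{l-1})+N_l$, where $N_l$ has conditional mean zero. By (2),

$$\mathbb E\langle B,N_l\rangle^2\le\frac4T\,\mathbb E\|X_{l-1}\|_1^2\;\|B\|_2^2.$$

Sum over a basis and use $\|N_l\|_1^2\le D\|N_l\|_2^2$. This gives $\mathbb E\|N_l\|_1^2\le(4D^3/T)\,\mathbb E\|X_{l-1}\|_1^2$. Since $\mathcal E$ contracts the trace norm, Minkowski's inequality and induction yield

$$\mathbb E\|X_l\|_1^2\le\Lambda^l,\qquad \mathbb E\langle B,N_l\rangle^2\le\Lambda^lD^{-3}\|B\|_2^2. \tag{7}$$

**Backward pass.** Start with $O_0=O$. Given $O_{l-1}$, apply $\mathcal E$ to a uniformly random stabilizer state $|u\rangle$ and measure $O_{l-1}$. On observing eigenvalue $\lambda$, record $D\lambda\,((D+1)|u\rangle\langle u|-I)$. Let $O_l$ be the average of $T$ records.

Unbiasedness of shadows gives $O_l=\mathcal E^\dagger(O_{l-1})+N_l'$, where $N_l'$ has conditional mean zero. Since $u$ is independent of $O_{l-1}$, we have $\mathbb E[\lambda^2\mid u]\le\|\mathbb E\,O_{l-1}^2\|$. Applying (2) with $\omega=I/D$ gives

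$$\mathbb E\langle B,N_l'\rangle^2\le\frac{4D^2}T\,\|\mathbb E\,O_{l-1}^2\|\;\|B\|_2^2.$$

Using $\sum_AA^2=DI$, it follows that $\|\mathbb E(N_l')^2\|\le(4D^3/T)\|\mathbb E\,O_{l-1}^2\|$. Kadison's inequality $\mathcal E^\dagger(O_{l-1})^2\preceq\mathcal E^\dagger(O_{l-1}^2)$ and induction now yield

$$\|\mathbb E\,O_l^2\|\le\Lambda^l,\qquad \mathbb E\langle B,N_l'\rangle^2\le\Lambda^lD^{-1}\|B\|_2^2. \tag{8}$$

**Joining the passes.** Sample an eigenvector of $X_j$ as in the forward pass, apply $\mathcal E$, and measure $O_i$. Multiply the result by $\|X_j\|_1\operatorname{sgn}(\lambda_a)$, and output the average of $T$ such values. The two passes are independent. Hence this estimates $\langle O_i,\mathcal E(X_j)\rangle$ with mean squared error at most $\Lambda^{i+j}/T\le\Lambda^k/D^3$.

The difference between $\langle O_i,\mathcal E(X_j)\rangle$ and the target is

$$\sum_{l=1}^{j}\langle O,\mathcal E^{k-l}(N_l)\rangle+\sum_{l'=1}^{i}\langle N'_{l'},\mathcal E^{k-l'}(\rho_0)\rangle+\sum_{l=1}^{j}\sum_{l'=1}^{i}\langle N'_{l'},\mathcal E^{k-l-l'}(N_l)\rangle.$$

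By (7) and (8), individual terms of these three types have mean squares at most

$$\frac{\Lambda^j}{D^2},\qquad\frac{\Lambda^i}{D},\qquad\frac{\Lambda^{k-1}F}{D^4},\qquad\text{where } F=\max_{1\le s\le k}\sum_A\|\mathcal E^s(A)\|_2^2.$$

The sum defining $F$ is the squared Hilbert–Schmidt norm of a Choi matrix of trace $D$, so $F\le D^2$. For an entanglement-breaking process $X\mapsto\sum_a\operatorname{tr}(E_aX)\omega_a$, the sum equals

$$\sum_{a,b}\operatorname{tr}(E_aE_b)\operatorname{tr}(\omega_a\omega_b)\le\sum_{a,b}\operatorname{tr}(E_aE_b)=D.$$

Positive powers of such a process are also entanglement breaking, so $F\le D$ in this case.

Let $\delta=\epsilon^2/(3k^4)$. For entanglement-breaking processes, take $T=\lceil9D^{3-3/k}/\delta\rceil$, which is at most $D^3$ for large $n$. Then $\Lambda\le\delta D^{3/k}$. There are at most $k^2$ error terms, each with mean square at most $\delta$. The total mean squared error is at most $\epsilon^2/3$, so $kT$ experiments solve Task 1.

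For arbitrary processes, replace $3/k$ by $\min\{3/k,\,2/(k-1)\}$ and use $F\le D^2$. ∎

## Appendix C: Bounding sums over walks

This appendix proves Lemma 2. We first bound the effect of one experiment inserted into a walk, and then induct on the length of a piece of the walk.

### C.1 Inserting one experiment

Let $L$ be a linear map from $\mathbb H$ to matrices of some fixed, possibly rectangular, shape. For Hermitian $A$, put $L^\dagger(A)=L(A)^\dagger$. Define

$$\widehat L=\sum_AL(A)\otimes A,\qquad \alpha(L)=\max_{\|u\|=1}\big\|\widehat L\,(I\otimes|u\rangle)\big\|,\qquad \beta(L)=\Big\|\sum_AL(A)^\dagger L(A)\Big\|^{1/2}.$$

We will use $\alpha$ on the input side of an experiment and $\beta$ on its output side. Since $\sum_AL(A)^\dagger L(A)=\operatorname{tr}_2(\widehat L^\dagger\widehat L)$,

$$\alpha(L)\le\min\{\|\widehat L\|,\beta(L)\},\qquad\beta(L)\le\sqrt d\,\|\widehat L\|. \tag{9}$$

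For unit vectors $u,u'$ and any density matrix $\omega$, we also have

$$\|L(|u\rangle\langle u'|)\|\le\alpha(L),\quad \widehat L(I\otimes\omega)\widehat L^\dagger\preceq\alpha(L)^2I,\quad \operatorname{tr}_2[(I\otimes\omega)\widehat L^\dagger\widehat L]\preceq\alpha(L)^2I. \tag{10}$$

The first inequality follows from $L(|u\rangle\langle u'|)=(I\otimes\langle u'|)\widehat L(I\otimes|u\rangle)$. The other two hold for pure $\omega$ by definition, and then for all $\omega$ by convexity.

Let $\operatorname{col}(A)$ be the column vector of coordinates of $\Pi A$. Then $\alpha(\operatorname{col}^\dagger)\le1$, because the operator in the definition sends the coordinates of a complex matrix $B$ to $(\Pi B)|u\rangle$.

Call a random matrix $X$ *$b$-bounded* if $\|X\|\le b$ always, and both $\|\mathbb E X^\dagger X\|$ and $\|\mathbb E XX^\dagger\|$ are at most $b^2/d$.

**Lemma 3.** *Let $K=K_y$ with $y\sim q$ as in Lemma 1. For linear maps $L,R$ as above, let*

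$$X=\sum_AL(A)\otimes R(KAK^\dagger).$$

*(a) If $\alpha(L),\alpha(L^\dagger)\le a$ and $\beta(R),\beta(R^\dagger)\le b$, then $X$ is $ab$-bounded.*

*(b) If $L=\operatorname{col}$ and $\beta(R),\beta(R^\dagger)\le b$, then $X$ is $b$-bounded.*

*(c) If $R=\Pi$ and $\min\{\alpha(L),\alpha(L^\dagger)\}\le a$, then $X$ is $2a$-bounded.*

*Proof.* We first show that, for all $L$ and $R$,

$$\|X\|\le\alpha(L)\beta(R),\qquad\|\mathbb EX^\dagger X\|\le\alpha(L)^2\beta(R)^2/d. \tag{11}$$

Take a singular value decomposition $K=\sum_is_i|o_i\rangle\langle u_i|$, with $\sum_is_i^2=1$. Then

$$X=\sum_{i,j}s_is_j\,L(|u_j\rangle\langle u_i|)\otimes R(|o_i\rangle\langle o_j|).$$

For a unit vector $\xi$, (10) and Cauchy–Schwarz give

$$\|X\xi\|\le\alpha(L)\Big(\sum_{i,j}\big\|\big(I\otimes R(|o_i\rangle\langle o_j|)\big)\xi\big\|^2\Big)^{1/2}\le\alpha(L)\beta(R).$$

The last step uses that $\sum_BR(B)^\dagger R(B)$ is the same in every orthonormal basis of the complex matrices.

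For the second inequality, put $\zeta_{AB}=(L(A)\otimes R(B))\xi$. Then

$$X\xi=\sum_{A,B}\operatorname{tr}(K\cdot AK^\dagger B)\,\zeta_{AB}.$$

This is the contraction of $\sum_{A,B}(AK^\dagger B)\otimes\zeta_{AB}$ with the Hilbert–Schmidt unit vector $K^\dagger$. Therefore

$$\|X\xi\|^2\le\sum_{A,B,A',B'}\operatorname{tr}(BKAA'K^\dagger B')\,\langle\zeta_{AB},\zeta_{A'B'}\rangle.$$

By (1), the trace has expectation $\delta_{BB'}\operatorname{tr}(\tau AA')/d$. Thus

$$\mathbb EX^\dagger X\preceq\frac1d\operatorname{tr}_2[(I\otimes\tau)\widehat L^\dagger\widehat L]\otimes\sum_BR(B)^\dagger R(B),$$

and (10) completes the proof of (11).

(a) Apply (11) to $(L,R)$ and to $(L^\dagger,R^\dagger)$. The latter pair produces $X^\dagger$.

(b) Applying (11) to $(\operatorname{col}^\dagger,R^\dagger)$ bounds $\|X\|$ and $\mathbb EXX^\dagger$. For the remaining bound,

$$X^\dagger X\preceq\sum_AR(KAK^\dagger)^\dagger R(KAK^\dagger)=\sum_{B,B'}C_{BB'}R(B)^\dagger R(B'),$$

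where $C_{BB'}=\langle K^\dagger BK,K^\dagger B'K\rangle$. For every Hermitian $B$, (1) gives

$$\mathbb E\|K^\dagger BK\|_2^2\le\mathbb E\|BK\|_2^2=\|B\|_2^2/d.$$

Hence the real symmetric matrix $\mathbb EC$ is at most $I/d$, and $\|\mathbb EX^\dagger X\|\le b^2/d$.

(c) Taking adjoints if necessary, assume $\alpha(L)\le a$. Write

$$X=X_0-L(K^\dagger K)\otimes I/d,\qquad X_0=(I\otimes K)\widehat L(I\otimes K^\dagger).$$

Since $K^\dagger K$ is a density matrix, (10) gives $X_0X_0^\dagger\preceq a^2I\otimes KK^\dagger$. This bounds $\|X_0\|$ by $a$ and $\|\mathbb EX_0X_0^\dagger\|$ by $a^2/d$. Also,

$$\mathbb EX_0^\dagger X_0\preceq\mathbb E\,(I\otimes K)\widehat L^\dagger\widehat L(I\otimes K^\dagger)=\operatorname{tr}_2[(I\otimes\tau)\widehat L^\dagger\widehat L]\otimes I/d\preceq(a^2/d)I.$$

So $X_0$ is $a$-bounded. The other term has norm at most $a/d$ by (10), so it is also $a$-bounded. Minkowski's inequality shows that $X$ is $2a$-bounded. ∎

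### C.2 Proof of Lemma 2

Write $x=T/d^3$.

**Coloring the rounds.** Give each round an independent uniform color in $\{1,\dots,r\}$. Let $Y_i(t)$ be the sum of $W_s^{(i)}$ over rounds $s\le t$ that have color $i$ and probe the layer used by step $i$.

A tuple of distinct rounds receives the colors $1,\dots,r$ in order with probability $r^{-r}$. A tuple with a repeated round never does. The sum in Lemma 2 therefore equals

$$r^r\;\mathbb E_{\text{colors}}\,\langle B,Y_r(T)\cdots Y_1(T)Z\rangle. \tag{12}$$

Fix the coloring from now on. At most one $Y_i$ changes in each round, and which one is determined before the outcome is observed.

**A matrix for each piece of the walk.** Step $i$ has two *slots*, numbered $i-1$ and $i$. Call the slot at which the walk is lower the *input* of that step, and call the other its *output*. An interior slot is a peak exactly when it is the output of both adjacent steps. Slot $r$ is a peak exactly when it is the output of step $r$.

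For an interval of steps $J=[a,b]$, define

$$\Gamma_J(t)=\sum_Af_J(A)\otimes g_J\big(Y_b(t)\cdots Y_a(t)\,\Pi A\big),$$

where the maps at the two ends are

$$f_J=\begin{cases}\langle Z,\cdot\rangle,&a=1,\\ \operatorname{col},&a>1\text{ and slot }a-1\text{ is the input of step }a,\\ \Pi,&\text{otherwise,}\end{cases}$$

$$g_J=\begin{cases}\langle B,\cdot\rangle,&b=r,\\ \operatorname{col},&b<r\text{ and slot }b\text{ is the input of step }b,\\ \Pi,&\text{otherwise.}\end{cases}$$

The numbers of rows and columns of $\Gamma_J$ sum to at most $2d^4$. The scalar in (12) is $\Gamma_{[1,r]}(T)$.

Let $\operatorname{pk}(J)$ count the peaks among slots $a,\dots,b-1$, together with slot $r$ if $b=r$. For $\lambda\ge12$, set

$$h_J=(\lambda\sqrt x)^{|J|}\,d^{\operatorname{pk}(J)/2}.$$

We will show that, with high probability, $\|\Gamma_J(t)\|\le h_J$ for all $J$ and $t$.

**The increments.** Suppose round $t$ updates $Y_i$ with $i\in J$. Using the values at time $t-1$, define

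$$U(A')=\sum_A\langle A',Y_{i-1}\cdots Y_a\Pi A\rangle f_J(A),\qquad V(A)=g_J(Y_b\cdots Y_{i+1}\Pi A).$$

Empty products are the identity. Both maps vanish on $I$. Put $(L,R)=(U,V)$ if step $i$ goes up, and $(L,R)=(V,U)$ if it goes down. Thus $L$ is attached to the input of step $i$, and $R$ to its output. Up to the order of the two tensor factors,

$$\Gamma_J(t)-\Gamma_J(t-1)=\frac{X}{d(1+\ell_t)},\qquad X=\sum_AL(A)\otimes R(K_tAK_t^\dagger). \tag{13}$$

The outcome has probability $q(y)(1+\ell_t)$, so the conditional mean of (13) is $\mathbb E_qX/d$. This is zero by (1), because $R(I)=0$.

Each map $H\in\{L,R\}$ is of one of three kinds.

1. *It contains a nonempty piece $J'$ of the walk*, namely $[a,i-1]$ or $[i+1,b]$. Its values are real scalars, column vectors or Hermitian matrices, so $\beta(H^\dagger)\le\beta(H)$. If the slot shared with step $i$ is an input of the adjacent step in $J'$, then $\|\Gamma_{J'}\|=\beta(H)$. If it is an output of that step, then $\|\Gamma_{J'}\|=\|\widehat H\|$. By (9), in both cases
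   $$\alpha(H),\ \alpha(H^\dagger)\le\|\Gamma_{J'}\|.$$
   The quantities $\beta(H)$ and $\beta(H^\dagger)$ are at most $\|\Gamma_{J'}\|$ in the first case, and at most $\sqrt d\,\|\Gamma_{J'}\|$ in the second.

2. *It is $\langle Z,\cdot\rangle$ or $\langle B,\cdot\rangle$.* Then $H^\dagger=H$, $\alpha(H)\le1$ and $\beta(H)\le\sqrt d$.

3. *It is the map at an end of $J$ that is not an end of the walk.* Then it is $L=\operatorname{col}$ or $R=\Pi$.

Apply Lemma 3(c) if $R=\Pi$. Otherwise, apply Lemma 3(b) if $L=\operatorname{col}$, and Lemma 3(a) in the remaining cases. The norm $\beta$ is used only for $R$. A factor $\sqrt d$ is therefore incurred exactly when the output of step $i$ is a peak counted in $\operatorname{pk}(J)$. Every other peak of $J$ is counted in exactly one of the two shorter pieces.

Consequently, if $\|\Gamma_{J'}(t-1)\|\le h_{J'}$ for all proper subintervals $J'$ of $J$, then under $q$ the matrix $X$ is $b_J$-bounded, where

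$$b_J=\frac{2h_J}{\lambda\sqrt x}.$$

**Concentration.** Let $\widetilde\Gamma_J$ be the martingale that takes the increment (13) when the bounds on all proper subintervals hold at time $t-1$, and otherwise takes increment zero.

We have $1+\ell_t\ge1/2$, and $T\ge d$ gives $1/d\le\sqrt x$. The increments therefore have norm at most $2b_J/d\le4h_J/\lambda$. Under the true outcome distribution, each of the two conditional variances has norm at most $2b_J^2/d^3$. Their sums over all rounds are at most $8h_J^2/\lambda^2$. The matrix Freedman inequality gives

$$\Pr\big[\max_t\|\widetilde\Gamma_J(t)\|>h_J\big]\le2d^4\exp\Big(-\frac{\lambda^2}{16+8\lambda/3}\Big)\le2d^4e^{-\lambda/4}.$$

There are at most $r^2$ intervals. If none of these bad events occurs, induction on $|J|$ shows that $\widetilde\Gamma_J=\Gamma_J$ at all times. Hence the random variable

$$\Xi=\Big(\frac{|\Gamma_{[1,r]}(T)|}{x^{r/2}\,d^{\operatorname{pk}(w)/2}}\Big)^{1/r}$$

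satisfies $\Pr[\Xi>\lambda]\le2r^2d^4e^{-\lambda/4}$ for every $\lambda\ge12$.

Put $\lambda_0=4\ln(2r^2d^4)\ge12$. Then $\Xi$ is stochastically dominated by $\lambda_0$ plus an exponential variable of mean $4$. It follows that

$$(\mathbb E\,\Xi^r)^{1/r}\le\lambda_0+4(r!)^{1/r}\le\lambda_0+4r.$$

This holds for every coloring. Substituting into (12) and using $\kappa_r=r(\lambda_0+4r)$ proves Lemma 2. ∎

## Appendix D: Limits on the quantum advantage

We prove Theorem 3. Let $D=2^n$. Once the question is revealed, the answer "yes" is an event in the outcome space of the quantum-enhanced strategy. It suffices to estimate the probability of that event to a small constant error $\delta$. In both arguments below, the data are collected without knowing the event.

### D.1 States, Choi states and arbitrary processes

Let $\omega$ be the unknown state, or the normalized Choi state of the unknown process. The probability of the event has the form $\operatorname{tr}(G\,\omega^{\otimes N})$ with $G\succeq0$. For sequential strategies, this is the representation by quantum testers [15].

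Form $N$ independent estimates $\hat\omega_1,\dots,\hat\omega_N$, each the average of $T$ shadows. Output $\operatorname{tr}(G\,\hat\omega_1\otimes\cdots\otimes\hat\omega_N)$, which is unbiased.

Expand this expression in the errors $\hat\omega_i-\omega$. There is one term for each set $S$ of positions containing an error, and distinct terms are uncorrelated. Let $G_S\succeq0$ be obtained from $G$ by inserting $\omega$ outside $S$. By (2), the variance is at most

$$\sum_{S\ne\emptyset}(3/T)^{|S|}\,\|G_S\|_2^2.$$

In cases 1 and 2 we have $G_S\preceq I$. Hence $\|G_S\|_2^2\le C^{|S|}$, with $C=D$ and $C=D^2$ respectively.

In case 4, inserting the completely depolarizing process at the positions in $S$ still gives a probability. Thus $\operatorname{tr}G_S\le D^{2|S|}$, and the same bound holds with $C=D^4$.

The variance is therefore at most $(1+3C/T)^N-1$. It suffices to take $T=O(NC/\delta^2)$, for a total of $O(N^2C/\delta^2)$ experiments.

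### D.2 Polynomial-time processes

Put $\delta'=\delta/(5N)$. Discretizing each gate, as in Appendix F of Ref. [1], gives a $\delta'$-net $\mathcal N$ of the class in diamond norm, with $\log|\mathcal N|=\mathrm{poly}(n)\log(1/\delta')$.

We follow the quantum-enhanced strategy one use at a time. We maintain a classical description $\tilde\sigma$ of its system and memory just before the next use. Let $\psi$ be a $2n$-qubit purification of the system marginal of $\tilde\sigma$. Then $\tilde\sigma$ is obtained from $\psi$ by a channel on the purifying register.

For each pair $\mathcal F,\mathcal F'\in\mathcal N$, choose an observable of norm at most one that attains $\|((\mathcal F-\mathcal F')\otimes\mathrm{id})(\psi)\|_1$. Estimate all these observables on $(\mathcal E\otimes\mathrm{id})(\psi)$ to error $\delta'$. By (2) and median of means, $O(D^2\log(N|\mathcal N|)/\delta'^2)$ conventional experiments achieve this with failure probability at most $1/(3N)$.

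Choose $\mathcal F\in\mathcal N$ whose predictions have the smallest maximum discrepancy from these estimates. The net point $\mathcal F_*$ nearest to $\mathcal E$ has discrepancy at most $2\delta'$, so $\mathcal F$ does too. On $\psi$, the outputs of $\mathcal F$ and $\mathcal F_*$ therefore differ by at most $4\delta'$ in trace norm. Contractivity gives

$$\|((\mathcal F-\mathcal E)\otimes\mathrm{id})(\tilde\sigma)\|_1\le5\delta'.$$

Update $\tilde\sigma$ using $\mathcal F$ and the strategy's next known operation. The errors add, so after $N$ uses we know the final state to trace norm $\delta$, with probability at least $2/3$. This determines the probability of every event to error $\delta$, using $4^n\,\mathrm{poly}(n,N)$ conventional experiments in total. ∎
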